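\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumerate}
\numberwithin{equation}{section}
\newtheorem{assumptions}{Assumptions}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rema}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\eps}{\varepsilon}
\newcommand{\co}{\operatorname{co}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\meas}{\operatorname{meas}}

\title[Sharp nonanticipative corrections under state constraints]{Sharp nonanticipative corrections of controls subject to moving state constraints with re-entrant corners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A control that violates a state constraint often has to be repaired while it is being applied. We study this problem when the constraint is a moving union of $m$ sets, each given by finitely many inequalities that are Lipschitz in time and uniformly $C^1$ in space. The dynamics are bounded and Lipschitz in the state. They satisfy an inward pointing condition relative to the moving boundary, and a logarithmic Dini condition in time which holds for autonomous and for H\"older continuous data. We construct a nonanticipative map that makes every control feasible without being told the size $\rho$ of the violation. On bounded intervals, as $\rho\to0$, it moves the trajectory by $O(\rho)$ and changes the control on a set of measure $O(\rho|\log\rho|^{q})$, where $q=\max\{1,m-1\}$. For every $m$, in a dimension depending on $m$, both this exponent and the condition on the time modulus are optimal, even for anticipative corrections. The estimates also hold, with some finite $m$, for Lipschitz semialgebraic constraints and for differences of Lipschitz convex functions. As an application, discounted games with separate dynamics and constraints of this kind have a value when the data are bounded and uniformly continuous and Isaacs' condition holds.
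\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
Controls produced by a planner or by a learning algorithm usually satisfy the state constraints only approximately. One would like to correct them in real time, to stay close to the intended trajectory, and to override the intended control as seldom as possible. The same need arises in differential games, where a strategy may not use the future. In path planning the constraint moves, and it is not convex: every corner of an obstacle is a re-entrant corner of the feasible region.

The classical tool is the estimate of neighboring feasible trajectories under an inward pointing condition, which goes back to Soner \cite{So}. Let $\rho$ be the size of the violation. For nonsmooth closed sets, a feasible trajectory at uniform distance $O(\rho)$ is obtained by moving inward for a short time and then replaying the original velocities with a delay \cite{FR}. This works if the dynamics are absolutely continuous from the left in time \cite{BFV}, or of bounded variation \cite{BV}, and the estimate may fail for continuous time dependence \cite{BFV}. Basco and Frankowska \cite{BaF} used the method to prove Lipschitz continuity of discounted value functions. Our starting point is the paper of Basco \cite{Ba}, which studies these questions for finitely many time-dependent inequalities of class $C^{1,\theta}$ in space.

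A delay may change the control at almost every time, so it gives no estimate in $W^{1,1}$. Such estimates are needed when the running cost couples the controls of two players, or is only measurable in time. Bettiol, Bressan and Vinter \cite{BBV} showed that the linear $W^{1,1}$ estimate, valid for one smooth inequality, fails at a corner. It can be restored under a stronger inward pointing condition \cite{FM}. Under the classical condition, the closest result to ours is due to Bressan and Facchi \cite{BF}. They obtained the sharp bound $\rho|\log\rho|$ for autonomous inclusions and compact \emph{convex} constraints. Nonanticipative corrections for games with smooth constraints are built in \cite{CQS,BCQ,BQV}. The delay construction is also nonanticipative once a bound on $\rho$ is given in advance; see also recent work of Bettiol and Rouot on games with nonsmooth constraints.

In this paper we determine the price of non-convexity, and we show that nonanticipativity adds at most a constant factor to it in the worst case. Let the constraint be a moving union of $m$ sets of the type considered in \cite{Ba}, defined by Lipschitz functions, and put $q=\max\{1,m-1\}$. Suppose that the dynamics are bounded, Lipschitz in the state, and inward pointing relative to the moving boundary. Suppose also that, up to an absolutely continuous term, they have a modulus $\omega$ in time with
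\begin{equation}\label{Dini}
\int_0^1\frac{\omega(s)}{s}\,|\log s|^{q-1}\,ds<\infty .
\end{equation}
Then a single nonanticipative map makes every control feasible. On bounded intervals it moves the trajectory by $O(\rho)$ and changes the control on a set of measure $O(\rho|\log\rho|^q)$, where $\rho$ is the violation \emph{observed so far} (Theorem \ref{main}). The exponent $q$ cannot be lowered, even for $x'=u$ and a fixed union of $m$ polyhedral cones. Moreover, the uniform estimate fails for suitable data whenever \eqref{Dini} fails (Theorem \ref{sharp}). Since the map needs no bound on $\rho$, it reduces state constrained games with separate dynamics to unconstrained ones (Theorem \ref{game}).

The proof replaces the delay by a rearrangement. An inward velocity is inserted, the velocities that it displaces are stored, and they are released later in small portions. The release is governed by an online rule that only sees which of the $m$ sets are near the trajectory.

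Section 2 fixes the setting, and Section 3 discusses the condition on the constraint. The correction is constructed in Section 4 and is shown to be optimal in Section 5. Section 6 treats games and control problems on infinite horizon.

\section{Formulation of the Problem and Background}
We consider the system
\begin{equation}\label{sys}
x'={\bf f}(t,x,u),\qquad u(t)\in U(t)\ \text{ a.e. }t\ge t_0,\qquad x(t_0)=x_0,
\end{equation}
with $t_0\ge0$, subject to
\[
x(t)\in\Omega(t):=\{x\in\R^n: h(t,x)\le0\}\qquad\forall\,t\ge t_0 .
\]
A \emph{control} is a measurable selection of $U$. It is \emph{feasible} at $(t_0,x_0)$ if its trajectory satisfies the constraint. The \emph{violation} of a control with trajectory $x(\cdot)$ is the function
\[
\rho(t)=\max_{s\in[t_0,t]}h^+(s,x(s)),\qquad h^+=\max\{h,0\}.
\]
A map $\Phi$ between sets of controls is \emph{nonanticipative} if, for every $t$, the equality $u=\tilde u$ a.e.\ on $[t_0,t]$ implies $\Phi u=\Phi\tilde u$ a.e.\ on $[t_0,t]$.

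\subsection{Notation and standing assumptions}
We write $B(x,\delta)$ for a closed ball and $\B=B(0,1)$. A \emph{modulus} is a continuous, concave, nondecreasing function $\omega:\R^+\to\R^+$ with $\omega(0)=0$. We let $\mathcal L_{\rm loc}$ be the set of locally integrable $\gamma\ge0$ such that $\theta_\gamma(\sigma):=\sup_{t\ge0}\int_t^{t+\sigma}\gamma$ tends to $0$ with $\sigma$.

\begin{assumptions}\label{A1}
Put $F(t,x)={\bf f}(t,x,U(t))$.
\begin{enumerate}
\item $U$ is a measurable set-valued map with nonempty closed values in a Euclidean space, ${\bf f}(\cdot,x,\cdot)$ is Lebesgue--Borel measurable, and $F$ has closed values.
\item There are $M\ge1$ and $\varphi\ge0$ such that $|{\bf f}|\le M$ and ${\bf f}(t,\cdot,u)$ is $\varphi$-Lipschitz for $t\ge0$, $u\in U(t)$.
\item There are a modulus $\omega$ and $\gamma\in\mathcal L_{\rm loc}$ such that
\[
F(s,x)\subset F(t,x)+\Big(\omega(t-s)+\int_s^t\gamma\Big)\B\qquad\forall\,0\le s\le t,\ x\in\R^n .
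\]
\item $h:\R^{1+n}\to\R$ is $L$-Lipschitz, with $L>0$.
\end{enumerate}
\end{assumptions}

The case $\omega=0$ of (3) is absolute continuity from the left. Along any trajectory, $h$ is Lipschitz in time with constant $L_1:=L(1+M)$. For an integer $m\ge1$ we put
\[
q=\max\{1,m-1\},\qquad \Lambda(\rho)=\rho\,\big(m+\log^+(1/\rho)\big)^q,\qquad\Lambda(0)=0 .
\]
The function $\Lambda$ is increasing, and $\Lambda(b\rho)\le b\Lambda(\rho)$ for $b\ge1$. For each $\vartheta\in\,]0,1[$, condition \eqref{Dini} is equivalent to $\sum_{i\ge1}i^{q-1}\omega(\vartheta^i)<\infty$.

\section{Controllability}
The next condition says that some relaxed velocity points inward, and that $h$ is nearly convex on each of $m$ pieces. No regularity of the pieces is required.

\begin{assumptions}\label{A2}
There are $\alpha,r>0$ and an integer $m\ge1$ with the following property. For each $X_0\in\R^+\times\R^n$ within distance $\alpha$ of $\{h=0\}$, there exist $v\in\co F(X_0)$ and sets $P_1,\dots,P_m$ with union $B(X_0,\alpha)$ such that:
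\begin{enumerate}[(a)]
\item whenever $s\ge0$ and both points lie in $B(X_0,\alpha)$,
\begin{equation}\label{ipc}
h(t+s,x+sv)\le h(t,x)-rs;
\end{equation}
\item for all $c$ and $t$, for a.e.\ $x$ with $(t,x)\in P_c$, and for all $(s,y)\in P_c$ with $s\le t$, the vector $\xi=x-y-(t-s)v$ satisfies
\begin{equation}\label{piece}
\langle\nabla_xh(t,x),\xi\rangle\ge h(t,x)-h(s,y)+r(t-s)-\frac r{8M}|\xi| .
\end{equation}
\end{enumerate}
\end{assumptions}

We give two classes for which (b) follows from inward pointing.

\begin{prop}[Unions of $m$ Sets]\label{union}
Let $h=\min_{1\le c\le m}\max_{i\in I_c}h_i$ with finite sets $I_c$. Suppose that each $h_i$ is Lipschitz on $\R^{1+n}$ and $C^1$ in $x$, and that $\nabla_xh_i(t,\cdot)$ is uniformly continuous, uniformly in $t$. Suppose that there are $\alpha_0,r>0$ such that, for each $X_0\in\R^+\times\R^n$ within distance $\alpha_0$ of $\{h=0\}$, some $v\in\co F(X_0)$ satisfies
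\begin{equation}\label{ipci}
\partial_th_i+\langle\nabla_xh_i,v\rangle\le-r\quad\text{a.e. in }B(X_0,\alpha_0)
\end{equation}
for every $i$ such that $h_i=h$ somewhere in this ball. Then Assumptions \ref{A2} hold with the same $m$.
\end{prop}

\begin{proof}
By Fubini's theorem and continuity, \eqref{ipci} gives \eqref{ipc} for these $h_i$. Along a segment, the derivative of $h$ agrees a.e.\ with that of one of them. This proves (a).

Take $\alpha\le\alpha_0$ small, and let $P_c$ be the subset of $B(X_0,\alpha)$ where $h=\max_{i\in I_c}h_i$. For a.e.\ $x$ with $(t,x)\in P_c$ there is $i\in I_c$ such that $h=h_i$ and $\nabla_xh=\nabla_xh_i$ at $(t,x)$. Since $|\xi|\le2\alpha(1+M)$, for $\alpha$ small enough we have
\begin{align*}
h(s,y)&\ge h_i(s,y)\ge h_i(t,x-\xi)+r(t-s)\\
&\ge h(t,x)-\langle\nabla_xh(t,x),\xi\rangle-\frac r{8M}|\xi|+r(t-s).\qedhere
\end{align*}
\end{proof}

\begin{prop}[Convex and Semialgebraic Formulas]\label{formula}
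Let $h$ be a finite composition of maps between Euclidean spaces, each component of which is globally Lipschitz and either convex or semialgebraic. If part (a) of Assumptions \ref{A2} holds, then Assumptions \ref{A2} hold for some $m$, with $r/2$ in place of $r$.
\end{prop}

\begin{proof}
Call a Lipschitz map $g$ \emph{finitely flat} if, for each $\eps>0$, its domain has a finite cover by closed sets $P_c$, with linear maps $\zeta_c$ such that $g-\zeta_c$ is $\eps$-Lipschitz on $P_c$. Taking intersections and preimages of pieces shows that this property passes to tuples and to compositions.

A Lipschitz convex function is finitely flat. Indeed, choose a finite $\eps$-net $\{\zeta_c\}$ for its subgradients, and let $P_c$ be the closure of the set of points with a subgradient within $\eps$ of $\zeta_c$. For semialgebraic $g$ we use the following theorem \cite{KP}. There is a constant $\mu$, depending only on the dimension, such that every semialgebraic set is a finite union of sets in which any two points $X,Y$ are joined by a curve of length at most $\mu|X-Y|$. Now $g$ is $C^1$ on a dense open semialgebraic set, which is covered by finitely many sets $\{|\nabla g-\zeta_c|<\eps/\mu\}$. Decompose these sets, integrate along the curves, and take closures. Hence $g$, and therefore $h$, is finitely flat.

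Fix $\eps$ and a corresponding cover for $h$. The pieces that meet $B(X_0,\alpha)$ in positive measure still cover this ball, and we intersect them with it. At a density point of such a piece where $h$ is differentiable, $|\nabla h-\zeta_c|\le\eps$. Thus $\zeta_c(1,v)\le-r+\eps(1+M)$. For the same reason, for each $t$, the gradient $\nabla_xh(t,x)$ is within $\eps$ of the spatial part of $\zeta_c$ for a.e.\ $x$ with $(t,x)\in P_c$. Since $(t,x)-(s,y)=(0,\xi)+(t-s)(1,v)$, we get
\[
h(t,x)-h(s,y)\le\langle\nabla_xh(t,x),\xi\rangle+2\eps|\xi|-\big(r-2\eps(1+M)\big)(t-s).
\]
It remains to take $\eps$ small in terms of $r$ and $M$.
\end{proof}

\begin{rema}
The inward pointing condition of \cite{Ba} involves only $\nabla_xh_i$. The term $\partial_th_i$ in \eqref{ipci} cannot be omitted. For $x'\in[-1,1]$ and $h(t,x)=2t-x$, the spatial condition holds and $\Omega$ is Lipschitz, but no feasible trajectory starts at $(0,0)$.
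\end{rema}

\section{Viability and Nonanticipative Distance Estimates}

\begin{theo}[Nonanticipative Correction]\label{main}
Let Assumptions \ref{A1} and \ref{A2} and condition \eqref{Dini} hold. There are $C,K>0$ such that, for all $t_0\ge0$ and $x_0\in\Omega(t_0)$, there is a nonanticipative map $\Phi$ from all controls on $[t_0,\infty[$ to the controls feasible at $(t_0,x_0)$ with the following property. If $\hat u$ has trajectory $\hat x$ and violation $\rho(\cdot)$, and $u=\Phi\hat u$ has trajectory $x$, then for all $t\ge t_0$
\begin{align}
\max_{[t_0,t]}|x-\hat x|&\le Ce^{K(t-t_0)}\rho(t),\label{sup}\\
\meas\{s\in[t_0,t]:u(s)\ne\hat u(s)\}&\le Ce^{K(t-t_0)}\Lambda(\rho(t)).\label{measure}
\end{align}
\end{theo}

In particular, feasible controls exist and $\Phi$ leaves them unchanged. Since $|x'-\hat x'|\le\varphi|x-\hat x|+2M{\bf 1}_{\{u\ne\hat u\}}$, a bound of the form \eqref{measure} also holds for $\|x-\hat x\|_{W^{1,1}(t_0,t)}$.

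The proof uses three lemmas. The first is combinatorial, the second uses only the constraint, and the third brings in the dynamics.

\begin{definition}
A \emph{coloring} of length $J\ge1$ is a sequence $\Gamma_1,\dots,\Gamma_J$ of nonempty subsets of $\{1,\dots,m\}$ in which consecutive sets intersect. For $0\le a<k-1$, let $d_k(a)$ be the least integer $d\ge1$ such that
\[
\Gamma_k\subset\bigcup\{\Gamma_i:1\le i\le k,\ |i-a|\le d\},
\]
and put $d_k(k-1)=0$.

A \emph{schedule} is a family of numbers $\pi_k(a)\ge0$, $0\le a<k\le J$, with $\sum_a(k-a)\pi_k(a)=1$, such that the probability vectors
\[
\nu_k(j)=\sum_{a\le j}\pi_k(a),\qquad0\le j<k,
\]
satisfy $\nu_{k+1}(j)\le\nu_k(j)$ for $j<k<J$. Its \emph{error} is $\max_k\sum_a\pi_k(a)d_k(a)$.

A \emph{gauge} is a nondecreasing function $\psi:\R^+\to\R^+$ that vanishes on $[0,1[$. With the convention $\nu_{J+1}=0$, the \emph{cost} of the schedule is
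\[
\sum_{k=1}^J\sum_{j<k}\big(\nu_k(j)-\nu_{k+1}(j)\big)\psi(k-j).
\]
\end{definition}

The number $\nu_k(j)$ will be the fraction of the $j$-th velocity that is still stored at time $k$. Put
\[
\Theta_l(s)=\sum_{i\ge0}(i+1)^l\,\psi(2^{-i}s).
\]
These functions are nondecreasing, and grouping terms dyadically gives
\begin{equation}\label{theta}
\sum_{i\ge0}\Theta_l(2^{-i}s)\le\Theta_{l+1}(s),\qquad\sum_{k=1}^J\frac{\psi(k)}{k+1}\le\Theta_0(J).
\end{equation}

\begin{lemm}[Online Schedules]\label{online}
For $m\ge1$ and $\delta>0$ there is a rule that assigns to each coloring a schedule with error at most $\delta$, in such a way that $\pi_k$ depends only on $\Gamma_1,\dots,\Gamma_k$. For every gauge, the cost is at most $C(m,\delta)\,\Theta_{q-1}(J)$.
\end{lemm}

\begin{proof}
We use two operations on schedules.

\emph{Concatenation.} A schedule for $\Gamma_1,\dots,\Gamma_b$, followed by a schedule for $\Gamma_{b+1},\dots,\Gamma_J$ with all indices shifted by $b$, is a schedule. The costs add, and the error is at most the larger of the two errors. Concatenating schedules of length one gives the \emph{trivial} schedule $\pi_k(k-1)=1$, with error $0$ and cost $J\psi(1)$.

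\emph{Blending.} Given an integer $p\ge1$ and a schedule $\pi'$ of length $\min\{J,p\}$, put
\[
\pi_k=\frac1p{\bf 1}_{\{0\}}+\Big(1-\frac kp\Big)\pi_k'\quad(k\le p),\qquad\pi_k=\frac1k{\bf 1}_{\{0\}}\quad(k\ge p).
\]
For $j<k<J$, the difference $\nu_k(j)-\nu_{k+1}(j)$ equals
\[
\frac1p\nu_k'(j)+\Big(1-\frac{k+1}p\Big)\big(\nu'_k(j)-\nu'_{k+1}(j)\big)\ \text{ if }k<p,\qquad\frac1{k(k+1)}\ \text{ if }k\ge p .
\]
So $\pi$ is a schedule. The terms $\nu_k'(j)/p$ cost at most $\psi(J)$ in total, and so does the term $k=J$. By \eqref{theta}, blending increases the cost by at most $3\Theta_0(J)$. It increases the error by at most $\max_kd_k(0)/p$. If it is applied to a stretch that follows the index $b$ in a longer coloring, this last bound becomes $\max_kd_k(b)/p$, computed in the longer coloring.

Fix a power of two $R\ge m/\delta$. If $\Gamma_k\subset\Gamma_1$ for all $k$, blend the trivial schedule with $p=R$. The error is at most $1/R$ and the cost is at most $(R+3)\Theta_0(J)$. This settles $m=1$.

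We now show by induction on $l\ge2$ that colorings using at most $l$ colors admit an online rule with error at most $(l-1)/R$ and cost at most $C_l\Theta_{l-2}(J)$. For $l=2$, use the rule above and restart it at the first index that carries two colors. This is allowed because consecutive sets intersect, so that all earlier sets are the same singleton.

Let $l\ge3$. Cut the indices into consecutive \emph{blocks}, closing a block as soon as $l$ colors have appeared in it. The last block may remain open. The \emph{auxiliary schedule} applies the rule for $l-1$ colors to each block without its closing index, and the trivial schedule to the closing index. On the first $s$ indices of a block, its cost is at most $(C_{l-1}+1)\Theta_{l-3}(s)$.

We group the blocks into \emph{phases}. Phase $0$ is the first block, and on it we use the auxiliary schedule. For $i\ge1$, let $\tau_i$ be the length of the block that ended phase $i-1$. On phase $i$ we blend the auxiliary schedule with $p=R\tau_i$. Phase $i$ ends when a block of length at most $\tau_i/2$ is closed within its first $R\tau_i$ indices. If this does not happen, the phase continues up to $J$. All these decisions are made online.

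The block that ends at the index $b$ just before phase $i$ contains all $l$ colors. Hence $d_k(b)\le\tau_i$ throughout the phase, and blending adds at most $1/R$ to the error.

To estimate the cost, put $s_i=\min\{J,R\tau_i\}$. The first $R\tau_i$ indices of phase $i$ meet at most $2R+1$ blocks, because all of them but the last are longer than $\tau_i/2$. Every phase $i\ge1$ except the last has length at most $s_i$. The total cost is therefore at most
\[
C\,\Theta_{l-3}(J)+C\sum_{i\ge1}\Theta_{l-3}(s_i),
\]
where $C$ depends on $R$ and $C_{l-1}$. Since $\tau_i\le2^{1-i}J$, \eqref{theta} bounds the sum by $(1+\log_2R)\Theta_{l-2}(J)$. This completes the induction.
\end{proof}

The weights $\pi_k={\bf 1}_{\{0\}}/k$ will contract a path towards its initial point. We regard this as the counterpart of the convex combinations used in \cite{BF}. The phases are what is needed at re-entrant corners.

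\begin{lemm}[Rearrangement of Velocities]\label{rearr}
There is $C_0$, depending only on $n,m,L,M,r$, with the following property. Let $X_0=(t_0,x_0)$ and $v$ be as in Assumptions \ref{A2}. Let $\Delta>0$, let $J,n_0\ge1$ be integers with $C_0J\Delta\le\alpha$, and let $H\ge h(X_0)+n_0r\Delta/2$. Put $t_k=t_0+k\Delta$ and $w_{-1}=v$. Suppose that $w_0,\dots,w_{J-1}\in M\B$ satisfy
\[
h(t_k,\hat x_k)\le H\quad(0\le k\le J),\qquad\hat x_k:=x_0+\Delta\sum_{0\le j<k}w_j .
\]
Then one can choose a lower triangular stochastic matrix $Q=(Q_{kj})_{-1\le j\le k<J}$ such that:
\begin{enumerate}[(i)]
\item row $k$ of $Q$ depends on the sequence $w$ only through $w_0,\dots,w_{k-1}$;
\item the points $x_k=x_0+\Delta\sum_{0\le i<k}(Qw)_i$ satisfy
\[
h(t_k,x_k)\le H-n_0r\Delta/2+C_0\Delta,\qquad|x_k-\hat x_k|\le2Mn_0\Delta;
\]
\item for every gauge $\psi$ that is subadditive on the integers, and every $i\ge0$,
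\[
\sum_{j<k}Q_{kj}\psi(k-j)\le C_0n_0\Theta_{q-1}(J),\qquad\sum_{j,k:\ j<i\le k}Q_{kj}\le n_0 .
\]
\end{enumerate}
\end{lemm}

\begin{proof}
We work in the frame that moves with velocity $v$. Write
\[
[k,y]=(t_k,\,x_0+k\Delta v+y),\qquad\bar h_k(y)=h([k,y]).
\]
Let $g_k$ be the convolution of $\bar h_k$ with a standard mollifier supported in $\eta\B$. Then $|g_k-\bar h_k|\le L\eta$ and $|D^2g_k|\le c_nL/\eta$. With $\eta=16c_nLM^2\Delta/r$ we obtain
\begin{equation}\label{taylor}
|g_k(\tilde y)-g_k(y)-\langle\nabla g_k(y),\tilde y-y\rangle|\le r\Delta/8\qquad\text{if }|\tilde y-y|\le2M\Delta .
\end{equation}
For $C_0$ large, all points used below lie in $B(X_0,\alpha)$. At these points \eqref{ipc} gives $g_k\le g_{k-1}-r\Delta$.

1) \emph{One step.} Let $y_k=\Delta\sum_{0\le j<k}(w_j-v)$ for some vectors $w_j\in M\B$, and suppose that $g_k(y_k)\le G$ for $0\le k\le J$. Let $\Gamma_k$ be the set of all $c$ such that $P_c$ contains a point $[j,y]$ with
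\[
j\in\{k-1,k\},\qquad|y-y_{k-1}|\le\eta+2M\Delta .
\]
The index of a piece containing $[k,y_k]$ belongs to $\Gamma_k\cap\Gamma_{k+1}$, so this is a coloring. Apply Lemma \ref{online}, with $\delta$ to be chosen, and put $\tilde y_0=0$ and
\[
\tilde y_k=y_k-\sum_a\pi_k(a)(y_k-y_a)=y_k-\Delta\sum_j\nu_k(j)(w_j-v),\qquad k\ge1 .
\]
Then $|\tilde y_k-y_k|\le2M\Delta$. We claim that
\begin{equation}\label{descent}
g_k(\tilde y_k)\le G-r\Delta/2,\qquad1\le k\le J.
\end{equation}

Put $\sigma=G-g_k(y_k)\ge0$ and $\zeta=\nabla g_k(y_k)$. Since $g_k$ is $L$-Lipschitz, we may assume $\sigma\le(2LM+r)\Delta$. By \eqref{taylor},
\begin{equation}\label{short}
\langle\zeta,y_k-y_{k-1}\rangle\ge g_k(y_k)-g_k(y_{k-1})-r\Delta/8\ge\tfrac34r\Delta-\sigma .
\end{equation}

Now let $a<k-1$ and $d=d_k(a)$. For a.e.\ $y\in B(y_k,\eta)$, the point $[k,y]$ lies in a piece $P_c$ with $c\in\Gamma_k$, and \eqref{piece} holds at this point. By the definition of $d$, the same piece contains a point $[j,y^*]$ with $j\le k$, $|j-a|\le d+1$ and $|y^*-y_j|\le\eta+4M\Delta$. Hence
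\[
\langle\nabla\bar h_k(y),y-y^*\rangle\ge\bar h_k(y)-\bar h_j(y^*)+r(k-j)\Delta-\frac r{8M}|y-y^*| .
\]
With constants that depend only on $n,L,M,r$, we have
\[
\bar h_k(y)\ge G-C\Delta,\qquad\bar h_j(y^*)\le G+C\Delta,\qquad|(y-y^*)-(y_k-y_a)|\le Cd\Delta .
\]
Also $|y_k-y_a|\le2M(k-a)\Delta$. Replacing $y-y^*$ by $y_k-y_a$ and averaging in $y$, we get
\begin{equation}\label{long}
\langle\zeta,y_k-y_a\rangle\ge\tfrac34r(k-a)\Delta-A\,d_k(a)\Delta,\qquad A=A(n,L,M,r).
\end{equation}
Choose $\delta=r/(8A)$. From \eqref{taylor}, \eqref{short} and \eqref{long},
\[
g_k(\tilde y_k)\le G-\sigma-\tfrac34r\Delta+\pi_k(k-1)\sigma+A\delta\Delta+r\Delta/8 .
\]
Since $\pi_k(k-1)\le1$, this proves \eqref{descent}.

The path $\tilde y$ corresponds to the velocities $\Pi w$, where $\Pi_{-1,-1}=\Pi_{0,-1}=1$,
\[
\Pi_{kj}=\nu_k(j)-\nu_{k+1}(j)\quad(0\le j<k<J),\qquad\Pi_{kk}=1-\nu_{k+1}(k)\quad(0\le k<J),
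\]
and all other entries vanish. The matrix $\Pi$ is stochastic. By telescoping, its columns $j\ge0$ have sum at most $1$. Its row $k$ depends only on $\Gamma_1,\dots,\Gamma_{k+1}$, hence only on $w_0,\dots,w_{k-1}$. Lemma \ref{online} and telescoping give
\begin{equation}\label{onecost}
\sum_{j<k}\Pi_{kj}\psi(k-j)\le\psi(1)+C\Theta_{q-1}(J),\qquad\sum_{j,k:\ j<i\le k}\Pi_{kj}\le1 .
\end{equation}

2) \emph{Iteration.} Start with $G=H+L\eta$ and perform the step $n_0$ times, lowering $G$ by $r\Delta/2$ each time. The condition at $k=0$ persists because $g_0(0)\le h(X_0)+L\eta$. Let $Q$ be the product of the $n_0$ matrices. Then (ii) holds. After any number of steps the $j$-th velocity depends only on $w_0,\dots,w_j$, so (i) follows by induction.

For (iii), let $\mathsf c(j,k)$ denote either $\psi(k-j)$ or ${\bf 1}_{\{j<i\le k\}}$, and put $\mathsf c(Q)=\sum Q_{kj}\mathsf c(j,k)$. We have $\mathsf c(k,k)=0$, and $\mathsf c(j,k)\le\mathsf c(j,l)+\mathsf c(l,k)$ for $j\le l\le k$. Hence, for any lower triangular stochastic matrix $Q'$,
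\[
\mathsf c(\Pi Q')\le\mathsf c(\Pi)+\sum_{l\ge0}\Big(\sum_k\Pi_{kl}\Big)\sum_jQ'_{lj}\mathsf c(j,l)\le\mathsf c(\Pi)+\mathsf c(Q').
\]
Now (iii) follows from \eqref{onecost}.
\end{proof}

\begin{lemm}[Reduction of the Violation]\label{stage}
Under the hypotheses of Theorem \ref{main}, there are $T\in\,]0,1]$ and $C>0$ with the following property. Fix $a\ge0$ and an initial state in $\Omega(a)$. For $\rho>0$, let $\mathcal U_\rho$ be the set of controls on $[a,a+T]$ with violation at most $\rho$. There is a nonanticipative map $\Phi_\rho:\mathcal U_\rho\to\mathcal U_{3\rho/4}$ such that $u=\Phi_\rho\hat u$ agrees with $\hat u$ as long as the violation of $\hat u$ is below $\rho/2$, and
\[
\max_{[a,a+T]}|x-\hat x|\le C\rho,\qquad\meas\{u\ne\hat u\}\le C\Lambda(\rho).
\]
\end{lemm}

\begin{proof}
Put $\Delta=\rho/(rn_0)$. The integer $n_0$ and the time $T$ will be chosen at the end, and the constants below do not depend on them. We assume $(C_0+1+M)T\le\alpha$.

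In this proof, $t_0$ denotes the first time at which $h(t,\hat x(t))=\rho/2$. If there is none, put $u=\hat u$. The trajectory meets $\{h=0\}$ before $t_0$, so Assumptions \ref{A2} apply at $X_0=(t_0,\hat x(t_0))$. We fix once and for all a choice of $v$ and of the pieces for each such point. Put $J=\lfloor(a+T-t_0)/\Delta\rfloor$ and $t_k=t_0+k\Delta$. We keep $u=\hat u$ outside $[t_0,t_J]$. If $J=0$, the violation is at most $\rho/2+L_1\Delta$, which suffices for $n_0$ large. Let $J\ge1$, and apply Lemma \ref{rearr} with $H=\rho$ to the mean velocities
\[
w_j=\big(\hat x(t_{j+1})-\hat x(t_j)\big)/\Delta .
\]

1) \emph{A relaxed arc.} Write $(Qw)_k=(1-b_k)w_k+b_k\bar w_k$, where $b_k=1-Q_{kk}$ and $b_k\bar w_k=\sum_{j<k}Q_{kj}w_j$. We take $\bar w_k=v$ if $b_k=0$. Both $b_k$ and $\bar w_k$ are known at time $t_k$. For $t\in[t_k,t_{k+1}[$, put $b(t)=b_k$, and let $\tilde w(t)$ be the projection of $\bar w_k$ onto $\co F(t,\hat x(t_k))$. Define
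\[
z_*'=(1-b)\hat x'+b\,\tilde w,\qquad z_*(t_0)=\hat x(t_0).
\]
Put $\tilde\omega(s)=2\omega(s)+2\varphi Ms$. For $-1\le j<k$ and $t\in[t_k,t_{k+1}]$, Assumptions \ref{A1} give
\[
\dist\big(w_j,\co F(t,\hat x(t_k))\big)\le\tilde\omega((k-j)\Delta)+\int_{t_{\max\{j,0\}}}^{t_{k+1}}\gamma .
\]
We use the convexity of the distance and Lemma \ref{rearr}(iii), with $\psi(s)=\tilde\omega(s\Delta){\bf 1}_{\{s\ge1\}}$. For the integral term, observe that $j\le i\le k$ and $j<k$ imply $j<i\le k$ or $j<i+1\le k$. Thus each interval $[t_i,t_{i+1}]$ is counted with total weight at most $2n_0$. Since $n_0\Delta=\rho/r$, we obtain
\begin{equation}\label{defect}
|z_*(t_k)-x_k|\le\eps(T)\rho,\qquad\eps(T):=\frac{C_0}r\sum_{i\ge0}(i+1)^{q-1}\tilde\omega(2^{-i}T)+\frac2r\theta_\gamma(T).
\end{equation}
By \eqref{Dini}, $\eps(1)<\infty$ and $\eps(T)\to0$ as $T\to0$. The gauge $\psi={\bf 1}_{[1,\infty[}$ gives
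\begin{equation}\label{mass}
\int_{t_0}^{t_J}b(t)\,dt\le\frac{C_0\rho}r(1+\log_2J)^q .
\end{equation}

2) \emph{An ordinary control.} We follow $z_*$ by the extremal shift method of Krasovskii and Subbotin \cite{KS}. An additional coordinate counts the time during which $\hat u$ is overridden. For each $(y,p)\in\R^n\times\R^n$, fix by measurable selection a control $u_{y,p}$ such that $u_{y,p}(t)$ minimizes $\langle p,{\bf f}(t,y,\cdot)\rangle$ on $U(t)$ for a.e.\ $t$.

Divide each interval $[t_k,t_{k+1}[$ into equal subintervals of length $\tau$. We construct successively an arc $z$ with $z(t_0)=\hat x(t_0)$ and a function $\chi$ with values in $\{0,1\}$. Put
\[
e(t)=\Big(z(t)-z_*(t),\ \int_{t_0}^t(\chi-b)\Big).
\]
Let $(p,p_0)$ be the value of $e$ at the start of a subinterval of $[t_k,t_{k+1}[$. On this subinterval put
\[
u^*=u_{\hat x(t_k),p},\qquad f^*(t)={\bf f}(t,\hat x(t_k),u^*(t)),\qquad D(t)=\langle p,f^*(t)-\hat x'(t)\rangle+p_0 .
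\]
Where $D<0$, set $(\chi,u,z')=(1,u^*,f^*)$. Elsewhere set $(\chi,u,z')=(0,\hat u,\hat x')$. Since $\langle p,f^*\rangle\le\langle p,\tilde w\rangle$,
\[
\langle(p,p_0),e'\rangle\le\min\{D,0\}-bD\le0 .
\]
Thus $|e|^2$ grows by at most $(2M+1)^2\tau^2$ on each subinterval, and $|e|^2\le(2M+1)^2\tau$ throughout. Choose $\tau$, depending only on $\Delta$ and $M$, so that $|e|\le\Delta$. The resulting map $\hat u\mapsto u$ is nonanticipative.

3) \emph{Estimates.} Extend $z$ beyond $t_J$ by $z'=\hat x'$. Lemma \ref{rearr}(ii) and \eqref{defect} give $|z-\hat x|\le C\rho$. The trajectory $x$ of $u$ therefore satisfies $|x'-z'|\le\varphi(|x-z|+C\rho)$, and so $|x-z|\le C(e^{\varphi T}-1)\rho$. This proves the uniform estimate. Each $t\ge t_0$ is within $\Delta$ of some $t_k$. Hence, by Lemma \ref{rearr}(ii) again,
\[
h(t,x(t))\le\frac\rho2+(C_0+L+L_1)\frac\rho{rn_0}+L\big(\eps(T)+C(e^{\varphi T}-1)\big)\rho .
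\]
Choose $n_0$ large and $T$ small so that the right side is at most $3\rho/4$. Finally, $\meas\{u\ne\hat u\}\le\int\chi\le\Delta+\int b$. With $n_0$ now fixed and $J\le rn_0/\rho$, \eqref{mass} bounds this by a constant times $\Lambda(\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Consider first an interval $[a,a+T]$ and an initial state in $\Omega(a)$. Put $\rho_i=(3/4)^iL_1T$. Every control belongs to $\mathcal U_{\rho_0}$, so we may define
\[
u_0=\hat u,\qquad u_{i+1}=\Phi_{\rho_i}u_i .
\]
Since $\sum_i\Lambda(\rho_i)<\infty$, the Borel--Cantelli lemma shows that $u_i(t)$ is eventually constant for a.e.\ $t$. The limit $u$ is a control, and it depends nonanticipatively on $\hat u$. The trajectories of $u_i$ converge uniformly to that of $u$, so $u$ is feasible.

Fix $t\in[a,a+T]$. The maps $\Phi_{\rho_i}$ with $\rho_i>2\rho(t)$ change nothing on $[a,t]$. Summing the estimates of Lemma \ref{stage} over the remaining indices gives
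\begin{equation}\label{local}
\max_{[a,t]}|x-\hat x|\le C\rho(t),\qquad\meas\big(\{u\ne\hat u\}\cap[a,t]\big)\le C\Lambda(\rho(t)).
\end{equation}

Now let $a_j=t_0+jT$. On $[a_j,a_{j+1}]$ apply this construction to $\hat u$, starting from the corrected state $x(a_j)$. This defines a nonanticipative map $\Phi$ with feasible values. Put $E(t)=\max_{[t_0,t]}|x-\hat x|$. On $[a_j,a_{j+1}]$, the trajectory of $\hat u$ from $x(a_j)$ stays within $e^{\varphi T}E(a_j)$ of $\hat x$. Its violation at time $t$ is thus at most $\rho(t)+Le^{\varphi T}E(a_j)$. By \eqref{local}, $E(t)\le C(\rho(t)+E(a_j))$, and \eqref{sup} follows by induction on $j$. Summing the second estimate in \eqref{local} over the intervals, and using $\Lambda(b\rho)\le b\Lambda(\rho)$, gives \eqref{measure}.
\end{proof}

\section{Sharpness of the Estimates}

\begin{theo}[Optimality]\label{sharp}
For every $m\ge1$ there are $T_*>0$, a polytope $U$, and a fixed union $\Omega$ of $m$ convex polyhedral cones in a space of dimension at most $2m$, such that $x'=u\in U$ satisfies the hypotheses of Proposition \ref{union} and the following holds.
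\begin{enumerate}[(i)]
\item There is $c_*>0$ with this property. For all small $\rho>0$ there are $t_0\in[0,T_*[$, $x_0\in\Omega$, and a control $\hat u$ with violation at most $\rho$, such that every control $u$ feasible at $(t_0,x_0)$ satisfies
\[
\|u-\hat u\|_{L^1(t_0,T_*)}\ge c_*\rho|\log\rho|^q .
\]
\item Let $\omega$ be a modulus for which \eqref{Dini} fails. One can add an unconstrained scalar state so that Assumptions \ref{A1} hold with this $\omega$ and $\gamma=0$, and so that the following is true. For every $\beta>0$ there are $\rho>0$, a feasible initial point, and a control with violation at most $\rho$, whose trajectory is at uniform distance greater than $\beta\rho$ on $[t_0,T_*]$ from every feasible trajectory with the same initial point.
\end{enumerate}
\end{theo}

For $m\le2$ we use a zigzag in a planar cone, in the spirit of \cite{BBV,BFV}; part (i) is known in that case \cite{BBV,BF}. For $m\ge3$ we make this zigzag start again many times. The mechanism is a switched server system, of the kind studied in \cite{CSR}.

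\begin{proof}
For an interval $E$, let $\phi_E$ and $\chi_E$ be the piecewise affine functions that vanish outside $E$ and take the values
\[
0,0,1,1,0,0\qquad\text{and}\qquad0,1,1,-1,-1,0
\]
at six equally spaced points of $E$, including its ends. We shall choose a family $\mathcal E$ of nonoverlapping intervals and a function $\hat\ell$ that is nonnegative on them, and put $\hat y=\hat\ell\sum_{E\in\mathcal E}\chi_E$. Then $\phi_E'\hat y=|\phi_E'|\hat\ell$. Therefore, for absolutely continuous $y$,
\begin{equation}\label{bump}
|y|\le\hat\ell-\rho\ \text{ on }E\quad\Longrightarrow\quad\int_E\phi_E(y'-\hat y')=\int_E\phi_E'(\hat y-y)\ge2\rho .
\end{equation}
One state coordinate will be $y$, with $|y'|\le42$. For (ii) we add the state $z$ with
\[
z'=\sigma(t)y',\qquad\sigma=\frac1{420}\sum_{E\in\mathcal E}\omega(|E|)\phi_E .
\]
By concavity, $\omega(|E|)\phi_E$ has modulus $5\omega$. Hence $\sigma$ has modulus $\omega/42$, as required. An interval on which \eqref{bump} applies contributes at least $2\rho$ to $\|y'-\hat y'\|_{L^1}$, and at least $\rho\,\omega(|E|)/210$ to $z-\hat z$. We normalize the linear inequalities below so that $h$ is $1$-Lipschitz.

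1) \emph{The case $m\le2$.} Take $\Omega=\{(S,y):|y|\le S\}$, listed twice if $m=2$, and $S'\in[0,1]$. The velocity $(1,0)$ points inward. Let $T_*=1$, $\hat S(t)=\hat\ell(t)=t$, and $\mathcal E=\{[2^{-i},2^{1-i}]:i\ge1\}$. Choose $t_0=2^{-N}\in[\rho,2\rho[$. The trajectory $(\hat S-\rho,\hat y)$ starts in $\Omega$ at time $t_0$ and has violation at most $\rho$. Any feasible trajectory from the same point satisfies $|y|\le t-\rho$. So \eqref{bump} applies on all $N$ intervals in $[t_0,1]$, and both assertions follow.

2) \emph{The constraint for $m\ge3$.} Put $d=m-2$ and $\theta=1/(2d)$, and use the colors $0,1,\dots,d,*$. The state consists of $S=(S_0,\dots,S_d)$, one coordinate $\zeta_c$ for each color, and $y$. The velocities are subject to
\[
S_j'\ge0,\qquad\sum_{j=0}^dS_j'\le1,\qquad|\zeta_c'|\le1,\qquad|y'|\le42 .
\]
Define the linear forms
\[
g_0=S_0-\theta\sum_{i=1}^dS_i,\qquad g_i=S_i-S_0\quad(1\le i\le d),\qquad\ell=g_1-g_0/\theta .
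\]
Let $\Omega$ be the union of the cones
\begin{align*}
\Omega_*&=\{\zeta_*\ge0\},&\Omega_1&=\{\zeta_1\ge0,\ g_1\ge\zeta_0,\ |y|\le\ell\},\\
\Omega_0&=\{\zeta_0\ge0,\ g_0\ge\zeta_*\},&\Omega_i&=\{\zeta_i\ge0,\ g_i\ge\zeta_0\}\quad(2\le i\le d).
\end{align*}
The vector with $S_0=\frac12+\frac\theta4$, $S_i=1$ for $i\ge1$, $\zeta_c=\frac\theta8$ and $y=0$ satisfies all these inequalities strictly. Divided by $d+1$, it is an admissible velocity. Thus \eqref{ipci} holds.

3) \emph{The reference trajectory.} For $N\ge1$ define words by $W_0^N=\emptyset$ and $W_l^N=(l\,W_{l-1}^N)^N$, where the outer exponent denotes repetition. Let $i_1i_2\dots$ be the concatenation of the \emph{groups} $d\,W_{d-1}^N$, for $N=1,2,\dots$. The $N$-th group contains the letter $1$ exactly $N^{d-1}$ times.

Start from $\hat S(0)=(-\frac12,-1,\dots,-1)$. Round $k$ has two stages. First $\hat S_{i_k}$ increases at unit speed until $g_{i_k}=0$; call the duration $\tau_k$. Then $\hat S_0$ increases at unit speed until $g_0=0$, which takes time $\theta\tau_k$. Each round starts with $g_0=0$ and $g_1,\dots,g_d<0$. All coordinates remain negative, so the total duration $T_*$ is finite.

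The second stage of round $k$ lowers each of $g_1,\dots,g_d$ by $\theta\tau_k$. Hence $\tau_{k'}\ge\theta\tau_k$ if $k'=k+1$, and also if $k'$ is the next round with the same letter as $k$. Each round of the first $N$ groups is reached from the first round by at most $dN$ such moves. For these rounds,
\begin{equation}\label{length}
\tau_k\ge\theta^{dN}/2 .
\end{equation}

In round $k$, give the color $*$ to the first half of the first stage, the color $i_k$ to its second half, and the color $0$ to the second stage. Let $I_c$ be the union of the closed intervals of color $c$, and put $\hat\zeta_c(t)=-\dist(t,I_c)$. On an interval of color $i\ge1$, both $g_i(\hat S)$ and $\hat\zeta_0$ equal minus the time left in the interval. The same holds for $g_0(\hat S)$ and $\hat\zeta_*$ on an interval of color $0$, because $\theta\le1/2$.

Put $\hat\ell=\ell(\hat S)$. On an interval $[b,b+\tau_k/2]$ of color $1$ we have $\hat\ell(t)=2(t-b)$. If this interval belongs to the $N$-th group, we put in $\mathcal E$ the $N$ intervals
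\[
[\,b+2^{-i-2}\tau_k,\ b+2^{-i-1}\tau_k\,],\qquad1\le i\le N .
\]
Then $|\hat y'|\le42$, and $\hat x=(\hat S,\hat\zeta,\hat y)$ is a feasible trajectory, with $\hat x(t)\in\Omega_c$ on $I_c$. We keep it constant after $T_*$. The $N$-th group carries $N^d$ intervals of $\mathcal E$. By \eqref{length}, there is $\vartheta\in\,]0,1[$ such that, in the first $N$ groups, the following quantities exceed $4\vartheta^N$: the lengths of the colored intervals, the lengths of the intervals of $\mathcal E$, and the distances from the latter to the ends of the former.

Let ${\bf e}$ be the unit vector of the coordinate $S_d$, which is the first to move. The trajectory $\hat x-\rho{\bf e}$ starts in $\Omega_*$ and has violation at most $\rho$.

4) \emph{A lag persists.} Let $x$ be feasible, with $x(0)=\hat x(0)-\rho{\bf e}$ and $|\zeta-\hat\zeta|\le\vartheta^N$ on $[0,T_*]$. We claim that \eqref{bump} applies on every $E\in\mathcal E$ in the first $N$ groups.

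If $x(t)\in\Omega_c$, then $\dist(t,I_c)\le\vartheta^N$. Hence $x(t)\in\Omega_1$ on $E$. Number the stages by $p=1,2,\dots$, and let stage $p$ move $\hat S_{j_p}$ and end at time $s_p$. Suppose that $s_p$ precedes $E$. On $[s_p-2\vartheta^N,s_p+2\vartheta^N]$, the arc $x$ lies in the two cones whose colors meet at $s_p$, and it passes from one to the other. Since the cones are closed, $x$ belongs to both at some time $s_p'$ in this interval. By their definition, $g_{j_p}(S(s_p'))\ge0$.

Put $s_0=s_0'=0$ and $R^p=S(s'_p)-\hat S(s_p)$. The times $s_p'$ increase, and $R^0_j=0$ for $j\ne j_1$. We show by induction that all coordinates of $R^p$ are nonnegative for $p\ge1$. For $j\ne j_p$ we have $R_j^p\ge R_j^{p-1}\ge0$, since $S_j$ is nondecreasing and $\hat S_j$ is constant during stage $p$. The inequality $g_{j_p}(R^p)\ge0$ then gives $R^p_{j_p}\ge0$.

For $t\in E$, the vector $R=S(t)-\hat S(t)$ therefore satisfies $R_j\ge0$ for $j\ne1$. Also $\sum_jR_j\le-\rho$, because $\sum_j\hat S'_j=1$. Hence $R_1\le0$ and
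\[
\ell(R)=R_1+\sum_{j=0}^dR_j-(2+1/\theta)R_0\le-\rho .
\]
Thus $|y|\le\ell(S)\le\hat\ell-\rho$ on $E$, as claimed.

5) \emph{Conclusion.} For (i), let $N$ be the largest integer with $\vartheta^N\ge\sqrt\rho$. Either $\|x'-\hat x'\|_{L^1}\ge\sqrt\rho$, or Step 4 applies and
\[
\|x'-\hat x'\|_{L^1}\ge2\rho\sum_{i\le N}i^d\ge c_*\rho|\log\rho|^{d+1}.
\]
Since $q=d+1$, this proves (i). For (ii), choose $N$ with $\sum_{i\le N}i^d\omega(\vartheta^i)>210\beta$, and then $\rho\le\vartheta^N/\beta$. Step 4 would apply to a feasible trajectory within $\beta\rho$ of $(\hat x-\rho{\bf e},\hat z)$. It would give $z-\hat z>\beta\rho$ at the end of the $N$-th group, which is a contradiction.
\end{proof}

\section{Continuity and Existence of the Value}
Consider two systems of the form \eqref{sys}, with data $({\bf f}^i,U^i,h^i)$ and constraints $\Omega^i(t)$, $i=1,2$. For $\lambda>0$ and an initial point $x=(x^1,x^2)\in\Omega^1(t)\times\Omega^2(t)$, the first player minimizes and the second maximizes
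\[
\mathcal J(u^1,u^2)=\int_t^\infty e^{-\lambda s}\,{\bf L}\big(s,x^1(s),x^2(s),u^1(s),u^2(s)\big)\,ds .
\]
A \emph{strategy} $\mathcal S^i$ of player $i$ is a nonanticipative map from the feasible controls of the opponent to those of player $i$. The lower and upper values are
\[
V^-(t,x)=\inf_{\mathcal S^1}\sup_{u^2}\mathcal J(\mathcal S^1u^2,u^2),\qquad V^+(t,x)=\sup_{\mathcal S^2}\inf_{u^1}\mathcal J(u^1,\mathcal S^2u^1).
\]
When the second player is absent, this is the control problem of \cite{Ba}. We denote by $V_N^\pm$ the values of the game \emph{without} state constraints whose payoff is
\[
\mathcal J_N=\mathcal J+N\mathcal P^1(u^1)-N\mathcal P^2(u^2),\qquad\mathcal P^i(u^i)=\int_t^\infty e^{-\lambda s}\min\{1,(h^i)^+(s,x^i(s))\}\,ds .
\]

\begin{assumptions}\label{A3}
Both systems satisfy the hypotheses of Theorem \ref{main} with the same $m$. The function ${\bf L}$ is bounded, Lebesgue--Borel measurable, and Lipschitz in $(x^1,x^2)$ uniformly in the other variables.
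\end{assumptions}

\begin{theo}\label{game}
Under Assumptions \ref{A3} the following statements hold.
\begin{enumerate}[(i)]
\item There is $K>0$ such that, for $\lambda>K$, $t\ge0$ and $x,\tilde x\in\Omega^1(t)\times\Omega^2(t)$,
\[
|V^\pm(t,x)-V^\pm(t,\tilde x)|\le C_\lambda e^{-\lambda t}\Lambda(|x-\tilde x|).
\]
\item Suppose that ${\bf L}={\bf L}^0(s,x^1,x^2)+\sum_{i=1}^2{\bf L}^i(s,x^i,u^i)$, and that the augmented dynamics $({\bf f}^i,{\bf L}^i)$ satisfy the hypotheses of Theorem \ref{main}. Then (i) holds with $|x-\tilde x|$ in place of $\Lambda(|x-\tilde x|)$.
\item For every $\lambda>0$, $V_N^\pm\to V^\pm$ uniformly on the feasible initial points as $N\to\infty$.
\item Suppose that the sets $U^i$ are compact and constant, that ${\bf f}^i$ and ${\bf L}$ are uniformly continuous, and that Isaacs' condition holds: for all $s,x,p^1,p^2$, the operations $\min_{u^1}$ and $\max_{u^2}$ commute on $\langle p^1,{\bf f}^1\rangle+\langle p^2,{\bf f}^2\rangle+{\bf L}$. Then $V^-=V^+$ for every $\lambda>0$.
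\end{enumerate}
\end{theo}

\begin{proof}
By symmetry, it suffices to treat $V^-$ in (i)--(iii). Let $\Phi^i_x$ be the map of Theorem \ref{main} for player $i$ at $(t,x^i)$.

(i) Let $\mathcal S$ be a strategy of the first player at $x$. Then $\Phi^1_{\tilde x}\circ\mathcal S\circ\Phi^2_x$ is a strategy at $\tilde x$. Given $\tilde u^2$ feasible at $\tilde x$, put $u^2=\Phi_x^2\tilde u^2$, $u^1=\mathcal Su^2$ and $\tilde u^1=\Phi^1_{\tilde x}u^1$. A control that is feasible at one of the two initial points has violation at most $Le^{\varphi(s-t)}|x-\tilde x|$ at the other. By Theorem \ref{main}, after increasing $C$ and $K$, the trajectories of the two plays differ on $[t,s]$ by at most $Ce^{K(s-t)}|x-\tilde x|$. Their controls differ on a subset of $[t,s]$ of measure at most $Ce^{K(s-t)}\Lambda(|x-\tilde x|)$. Summing over unit intervals, the payoffs differ by at most $C_\lambda e^{-\lambda t}\Lambda(|x-\tilde x|)$ when $\lambda>K$. Take the supremum over $\tilde u^2$ and the infimum over $\mathcal S$, and then exchange $x$ and $\tilde x$.

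(ii) Use the maps of the augmented systems, whose additional states satisfy $(z^i)'={\bf L}^i$ and $z^i(t)=0$. Since $\int_t^\infty e^{-\lambda s}(z^i)'\,ds=\lambda\int_t^\infty e^{-\lambda s}z^i\,ds$, the argument of (i) now needs only \eqref{sup}.

(iii) Write $\Phi^i=\Phi_x^i$. Let $u^1,u^2$ be arbitrary controls, let $\tau>0$, and put $b=\min\{1,\rho(t+\tau)\}$, where $\rho$ is the violation of $u^1$. Theorem \ref{main} and the boundedness of ${\bf L}$ give
\[
|\mathcal J(\Phi^1u^1,u^2)-\mathcal J(u^1,u^2)|\le e^{-\lambda t}\big(C_\tau\Lambda(b)+Ce^{-\lambda\tau}\big),
\]
with $C$ independent of $\tau$. Along the trajectory of $u^1$, the function $h^1$ is at least $b/2$ during a time at least $b/(2L_1)$ in $[t,t+\tau]$. Hence $\mathcal P^1(u^1)\ge c_\tau e^{-\lambda t}b^2$ with $c_\tau>0$. For fixed $\tau$, the supremum of $C_\tau\Lambda(b)-Nc_\tau b^2$ over $b\in[0,1]$ tends to $0$ as $N\to\infty$. So there are $\eps_N\to0$, independent of the initial point and of the controls, such that
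\[
|\mathcal J(\Phi^1u^1,u^2)-\mathcal J(u^1,u^2)|\le N\mathcal P^1(u^1)+\eps_N .
\]
The analogous inequality holds for the second player.

If $\mathcal S$ is a strategy in the unconstrained game and $u^2$ is feasible, then
\[
\mathcal J(\Phi^1\mathcal Su^2,u^2)\le\mathcal J_N(\mathcal Su^2,u^2)+\eps_N .
\]
Hence $V^-\le V_N^-+\eps_N$. If $\mathcal S$ is a strategy in the constrained game and $u^2$ is arbitrary, then
\[
\mathcal J_N(\mathcal S\Phi^2u^2,u^2)\le\mathcal J(\mathcal S\Phi^2u^2,\Phi^2u^2)+\eps_N .
\]
Hence $V_N^-\le V^-+\eps_N$.

(iv) By \cite{ES}, an unconstrained game on a finite horizon has a value if the control sets are compact, the dynamics and running cost are bounded, uniformly continuous and Lipschitz in the state, and Isaacs' condition holds. The penalty terms in the running cost do not depend on the controls, so they preserve Isaacs' condition. The tails of $\mathcal J_N$ are uniformly small, so truncating the horizon gives $V_N^-=V_N^+$. The conclusion follows from (iii).
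\end{proof}

\begin{rema}
The modulus in (i) is optimal for every $m$, already with one player. In the examples of Theorem \ref{sharp}(i), let $\hat x$ be the feasible reference trajectory, kept constant after $T_*$, and take ${\bf L}=|u-\hat x'(s)|$. For any $\lambda>0$, the value vanishes along $\hat x$. At the shifted initial point, which is at distance $\rho$ from $\hat x(t_0)$, it is at least $c_*e^{-\lambda T_*}\rho|\log\rho|^q$.
\end{rema}

\section*{Conclusions}
For bounded dynamics, Lipschitz in the state, that satisfy the inward pointing condition \eqref{ipci} and the time condition \eqref{Dini}, a control can be corrected in real time so that its trajectory stays in a moving union of $m$ sets defined by spatially smooth inequalities. The trajectory moves by an amount proportional to the violation. In the worst case the control must be overridden for a time of order $\rho|\log\rho|^{\max\{1,m-1\}}$, and knowledge of the future does not improve this order. The same correction gives the sharp modulus of the values for large discount and, under the hypotheses of Theorem \ref{game}(iv), the existence of a value for every discount. Our examples have dimension growing with $m$. We have not determined the best exponent in a fixed dimension.

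\end{document}
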